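# Exact Ridge Paths: Reweighting Saves One Row in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Reproducing an entire ridge path with one weighted subset can require a number of rows quadratic in the dimension $d$. We determine how much of this cost remains when the rows are fixed but their nonnegative, unnormalized weights are chosen again at every regularization parameter. For a scalar response, fix any positive-definite covariance and nonzero cross moment, with Krylov dimension $\kappa$. The worst-case support among datasets with these moments is exactly $d\kappa-\kappa(\kappa-1)/2+d-1$, one below the known bound for fixed weights. The lower bound also applies to limits of weighted fits. Over all datasets with $m$ responses, the worst case is $d(d+1)/2+dm-1$. An open set of scalar datasets needs at least $d(d+1)/2$ rows, although $O(d)$ rows suffice with high probability for Gaussian data. For a scalar response and relative objective error $\varepsilon\le 1$, the worst-case support is $\Theta(d/\varepsilon)$ when $\varepsilon\ge d^{-1/2}$ and $\Theta(d^2)$ when $\varepsilon\le d^{-2}$.

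## 1 Introduction

Any one point of a scalar ridge path can be recovered from $d$ weighted rows. How many rows must be stored to recover all of its points? If a single weight vector is used throughout, the question reduces to moment equations. But stored rows can be reweighted whenever the regularization parameter changes. Each fit then imposes only $d$ equations, and counting moments no longer gives a lower bound.

Mantis Discovery [1] characterized the fixed weights that preserve a ridge path. With $m$ responses, $D_{d,m}=d(d+1)/2+dm$ rows suffice, and generic datasets of at least that size need this many. The same paper describes the least-squares fits attainable by reweighting a fixed support. We combine its two questions and ask for the smallest support whose attainable ridge fits contain the whole path.

Theorem 3.1 gives the exact worst case for every positive-definite covariance and nonzero scalar cross moment. It is one row below the upper bound of [1], and multiplying all weights by a common factor already achieves this saving. Corollary 3.4 gives the value $D_{d,m}-1$ for matrix responses. Corollary 3.3 shows that quadratic support is needed on an open set of data, while Proposition 3.6 shows that reweighting reduces the Gaussian case to linear support with high probability.

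The approximation result shows that the obstruction survives a fixed tolerance. For relative objective error $d^{-1/2}\le\varepsilon\le1$, Theorem 4.1 proves that reweighting cannot improve the worst-case order $d/\varepsilon$ obtained from a spectral sparsifier with fixed weights. At error $d^{-2}$, quadratically many rows are necessary.

**Prior work and techniques.** Exact thresholds for one least-squares fit are due to Hanneke et al. [2] and Zhang [3]. Our exact upper bound adds one variable to the conic compression argument of [1, 4]. Sharing nodes while adapting nonnegative weights was proposed for cubature by Bravo et al. [5] and extended to solution manifolds by Hernández et al. [6]. Those papers develop selection algorithms for finite element models; we prove worst-case limits for the corresponding regression problem. The approximate upper bound is a standard consequence of spectral sparsification [7, 8]. Boutsidis et al. [8] also prove lower bounds when several responses share one weighting. Our lower bounds allow a separate weighting for each fit. They use Descartes' rule of signs [9] and a variant of Füredi's graphs [10].

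## 2 Ridge fits on a fixed support

Let the rows $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $1\le i\le N$, have weights $p_i>0$. Write

$$H=\sum_i p_ix_ix_i^\top\succ0,\qquad b=\sum_i p_iy_ix_i,\qquad w(\lambda)=(H+\lambda I)^{-1}b,\qquad w_\star=H^{-1}b.$$

The residuals are $\rho_i(w)=y_i-x_i^\top w$. The data are *noiseless* if every $\rho_i(w_\star)$ vanishes. Put

$$\mathcal K=\operatorname{span}\{b,Hb,\dots,H^{d-1}b\},\qquad \kappa=\dim\mathcal K,\qquad D=d\kappa-\frac{\kappa(\kappa-1)}2+d.$$

Both $w_\star$ and the path lie in $\mathcal K$. Fixed weights on at most $D$ rows preserve the path [1, Proposition 5.2].

For $a\ge0$, define $H_a$, $b_a$, and $w_a(\lambda)$ by using $a$ in place of $p$. We do not constrain $\sum_i a_i$. The fits attainable on $S$ form the set

$$\mathcal A_S=\{w_a(\lambda):a\ge0,\ \operatorname{supp}(a)\subseteq S\}.$$

Scaling $a$ shows that this set is the same for every $\lambda>0$. The selected problem may therefore also choose its own regularization parameter. We say that $S$ *attains the path* if $w(\lambda)\in\mathcal A_S$ for all $\lambda>0$, and write $\sigma$ for the least size of such a support.

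Replacing $(x_i,y_i,p_i)$ by $(cx_i,cy_i,p_i/c^2)$, with $c>0$, changes neither the moments nor any $\mathcal A_S$. We construct examples with convenient weights; this substitution converts them to uniform or any other prescribed positive weights.

**Proposition 2.1 (Sign obstruction).** *A vector $w$ belongs to $\mathcal A_S$ exactly when $w\in\operatorname{cone}\{\rho_j(w)x_j:j\in S\}$. Suppose that $v^\top w>0$ and that every $j\in S$ satisfies*

$$x_j^\top v=0\qquad\text{or}\qquad \rho_j(w)\,x_j^\top v<0. \tag{1}$$

*Then $w\notin\overline{\mathcal A_S}$.*

*Proof.* The selected normal equation is $\sum_j a_j\rho_j(w)x_j=\lambda w$, which proves the first claim. For every $w'$ near $w$, we have $v^\top w'>0$ and $\rho_j(w')x_j^\top v\le0$ on $S$. Hence $w'\notin\mathcal A_S$. □

## 3 How many rows attain the path?

**Theorem 3.1 (Worst-case support).** *Fix $H\succ0$ and $b\ne0$. Over all datasets with these moments,*

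$$\max\sigma=D-1. \tag{2}$$

*Over the noiseless datasets with these moments, $\max\sigma=D-d$.*

*For every $\tau>0$, each maximum is attained by a dataset with exactly that many rows and the following property: for every proper subset $S$, some $\lambda\in(0,\tau)$ has $w(\lambda)\notin\overline{\mathcal A_S}$.*

When $\kappa=d$, the two values are $d(d+3)/2-1$ and $d(d+1)/2$. The covariance may be arbitrarily close to the identity, and the obstruction occurs on an arbitrarily short piece of the path.

*Proof of the upper bounds.* Let the columns of $Q$ be an orthonormal basis of $\mathcal K$, and set $T_i=(x_ix_i^\top Q,\ y_ix_i)$. These vectors and $(Q,0)$ lie in the $D$-dimensional space of pairs $(ZQ,z)$ with $Z$ symmetric. Consider the linear program

$$\max\Big\{\mu\in\mathbb R:\ \sum_i a_iT_i+\mu(Q,0)=(HQ,b),\quad a\ge0\Big\}. \tag{3}$$

The point $(p,0)$ is feasible, and feasibility implies $\mu\le\|H\|_{\rm op}$. Choose an optimum whose support $S$ is smallest. It has $\mu\ge0$.

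Suppose $\sum_{i\in S}z_iT_i+\theta(Q,0)=0$. Small steps along both signs of $(z,\theta)$ are feasible, so optimality gives $\theta=0$. If $z\ne0$, a longer step along one sign removes a row, contradicting minimality. These $|S|+1$ vectors are therefore independent, and $|S|\le D-1$. Since $w(\lambda)\in\mathcal K$, the constraint gives

$$(H_a+(\lambda+\mu)I)\,w(\lambda)=b_a.$$

Thus $w(\lambda)=w_a(\lambda+\mu)\in\mathcal A_S$.

For noiseless data, conic Carathéodory gives $H_aQ=HQ$ on at most $D-d$ rows. Then $b_a=H_aw_\star=b$, and the same weights preserve the whole path. □

### 3.1 Datasets with no removable row

We construct the lower bound in the coordinates

$$u_i=H^{-1/2}x_i,\qquad r_i=\rho_i(w_\star),\qquad g(\lambda)=H^{1/2}(w_\star-w(\lambda))=\lambda H^{-1/2}w(\lambda).$$

A *system* in a Euclidean space $V$ is a finite list of rows $(r_i,u_i)\in\mathbb R\times V$, with positive weights, such that

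$$\sum_i p_iu_iu_i^\top=I_V,\qquad \sum_i p_ir_iu_i=0. \tag{4}$$

We call $r_i$ the *offset*. Systems in $\mathbb R^d$ correspond exactly to datasets with moments $(H,b)$, through $x_i=H^{1/2}u_i$ and $y_i=r_i+x_i^\top w_\star$.

Given a curve $g$, write $\rho_i(s)=r_i+u_i^\top g(s)$. Equation (4) implies

$$\sum_i p_i\rho_i(s)\,u_i^\top v=v^\top g(s)\qquad(v\in V). \tag{5}$$

A *certificate* for row $i$ is a pair $(s,v)$, with $v\in V$, such that $v^\top g(s)>0$ and every other row $j$ satisfies

$$u_j^\top v=0\qquad\text{or}\qquad \rho_j(s)\,u_j^\top v<0. \tag{6}$$

We call row $j$ *strict* for the certificate when the second alternative holds. By (5), a row with a certificate has a nonzero feature vector.

**Theorem 3.2 (Certificates along a curve).** *Let $q_1,\dots,q_\kappa\in\mathbb R^d$ be independent, with $\kappa\ge1$, and let $0<\alpha_1<\dots<\alpha_\kappa$. Suppose $g:(0,1]\to\operatorname{span}\{q_1,\dots,q_\kappa\}$ satisfies*

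$$g(s)=\sum_{j=1}^\kappa s^{\alpha_j}q_j+o(s^{\alpha_\kappa})\qquad(s\downarrow0). \tag{7}$$

*For every $\tau>0$, there is a system in $\mathbb R^d$ with $D-1$ rows, each having a certificate with $s<\tau$. There is also such a system with $D-d$ rows and zero offsets. When $\kappa=d$, one row of the first system is strict for the certificates of all other rows.*

The construction adds coordinates in the order of their exponents. A coordinate with exponent $\alpha_k$, $k\ge2$, receives one heavy row and $k$ nearly parallel light rows. We tilt its axis slightly, so that the corresponding component of $g$ alternates in sign at $k$ very small parameters. At each of them, a different light row is the only one that pulls in the required direction. At larger parameters all the new residuals are positive, which lets us retain the earlier certificates and certify the heavy row. Appendix A gives the proof.

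*Proof of the lower bounds in Theorem 3.1.* The ridge curve lies in $\mathcal K$, and for small $\lambda$,

$$g(\lambda)=\sum_{j\ge1}(-1)^{j-1}\lambda^jH^{-j-1/2}b.$$

The first $\kappa$ coefficient vectors are independent, so Theorem 3.2 applies with $\alpha_j=j$. If $(\lambda,v)$ certifies row $i$, then $H^{-1/2}v$ satisfies Proposition 2.1 at $w(\lambda)$ for every support omitting $i$. Zero offsets give noiseless data. □

### 3.2 Perturbations, matrix responses, and gradient flow

**Corollary 3.3 (An open set of datasets).** *For every $N\ge d(d+1)/2$ and every choice of positive full-data weights, there is a nonempty open set of scalar datasets in $\mathbb R^{N\times d}\times\mathbb R^N$ on which $\sigma\ge d(d+1)/2$.*

*Proof.* Take the noiseless system for a ridge curve with $\kappa=d$. Each $\rho_j=u_j^\top g$ is a nonzero rational function. We may therefore move the parameter of each certificate slightly so that no residual vanishes there. Replacing $v$ by $v-\eta g(\lambda)$ subtracts $\eta\rho_j(\lambda)^2$ from $\rho_j(\lambda)u_j^\top v$. For small $\eta>0$, we obtain a certificate for which every other row is strict.

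Repeat rows and split their weights to reach $N$ rows, then rescale to the prescribed weights. In the original coordinates, the finitely many strict inequalities are continuous in the data. For every nearby dataset, an attaining support must consequently meet each of the $d(d+1)/2$ groups of copies. □

For a response matrix $Y\in\mathbb R^{N\times m}$, define $\sigma$ in the same way. At each $\lambda$, one weight vector must reproduce all $m$ columns of the fit.

**Corollary 3.4 (Matrix responses).** *For all $d,m\ge1$, the maximum of $\sigma$ over datasets with $H\succ0$ is $D_{d,m}-1$.*

*Proof.* For the upper bound, use (3) with $Q=I$ and the matrix cross moment.

For the lower bound, take the scalar example with $\kappa=d$. Let $(x_0,y_0)$ be the row that is strict for all other certificates. Divide its weight equally among itself and $d(m-1)$ new rows $(x_{h,j},y_0)$, where $2\le h\le m$ and $1\le j\le d$. Choose their features generically and close to $x_0$. For each $h$, they form a basis in which

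$$x_0=\sum_j\gamma_{h,j}x_{h,j},\qquad \gamma_{h,j}\ne0.$$

The conditions (1) persist, since the strict inequalities are stable and the features outside this group have not changed. Hence every row outside the group is necessary. At one parameter, some row of the group must also have positive weight.

Let the first response be $y$ and the $h$th be $y+\xi^h$. Here $\xi^h$ equals $-1$ on row $0$, equals $\gamma_{h,j}$ on row $(h,j)$, and vanishes elsewhere. All responses have the same cross moment and therefore the same full path. Subtracting their selected normal equations gives

$$\sum_j(a_{h,j}-a_0)\gamma_{h,j}x_{h,j}=0.$$

All weights in the group are thus equal, so the whole group is necessary. The total is $d(d+3)/2-1+d(m-1)=D_{d,m}-1$. □

Fixed weights that preserve the ridge path also preserve gradient flow from zero [1, Corollary 5.6]. Allowing those weights to vary with time saves at most one row from the bound $D$.

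**Corollary 3.5 (Time-dependent weights).** *Fix $H\succ0$ and $b\ne0$, and let $\dot z=b-Hz$ with $z(0)=0$. Some dataset with these moments has the following property. If nonnegative weights $a(T)$ supported on $S$ satisfy $b_{a(T)}-H_{a(T)}z(T)=\dot z(T)$ for all $T\ge0$, then $|S|\ge D-1$.*

*Proof.* Let $b_1,\dots,b_\kappa$ be the nonzero spectral components of $b$, with eigenvalues $\mu_1<\dots<\mu_\kappa$. With $s=e^{-T}$,

$$g(s)=H^{1/2}(w_\star-z(T))=\sum_j s^{\mu_j}\mu_j^{-1/2}b_j.$$

Apply Theorem 3.2. The required identity is $\sum_i a_i(T)\rho_i(s)u_i=g(s)$, and the certificate of any omitted row contradicts it. □

### 3.3 Gaussian data

With fixed weights, the quadratic lower bound holds for almost every sufficiently large dataset [1, Theorem 5.4]. Corollary 3.3 cannot be strengthened in that way.

**Proposition 3.6 (Linear support for Gaussian rows).** *Let the rows be independent samples from a centered nondegenerate Gaussian distribution on $\mathbb R^{d+1}$, with uniform weights. There is an absolute constant $C$ such that, for $0<\delta<1$ and $N\ge n\ge C(d+\log(1/\delta))$, the first $n$ rows attain the path with probability at least $1-\delta$.*

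*Proof.* We use two standard sampling bounds, each with failure probability at most $\delta/2$. First, the whitened second-moment matrix of all $N$ rows is within $1/2$ of the identity in operator norm [11]. Second, for a class of VC dimension $O(d)$, the first $n$ rows meet every member of probability at least $1/3$ [12]. Apply the latter to the sets $\{fh>0\}$, where $f,h$ are linear forms on $\mathbb R^{d+1}$. Each is a fixed Boolean combination of four halfspaces, so the class has VC dimension $O(d)$.

Suppose both events hold and $w=w(\lambda)$ is unattainable. Proposition 2.1 and Farkas' lemma give $v$ with $v^\top w>0$ and $\rho_i(w)x_i^\top v\le0$ for all $i\le n$. Put $f=y-x^\top w$ and $h=x^\top v$. The full empirical mean of $fh$ is $\lambda v^\top w>0$, so their population correlation $\varrho$ exceeds $-1/2$. Then

$$\Pr(fh>0)=1-\frac{\arccos\varrho}{\pi}>\frac13,$$

contradicting the second event. □

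## 4 Approximating the path

Return to a scalar response and write $F_\lambda(w)=\sum_i p_i\rho_i(w)^2+\lambda\|w\|^2$. A support *attains the path to error $\varepsilon$* if

$$\inf_{w\in\mathcal A_S}F_\lambda(w)\le(1+\varepsilon)F_\lambda(w(\lambda))\qquad\text{for every }\lambda>0. \tag{8}$$

Let $\sigma_d(\varepsilon)$ be the least number of rows that suffices for every dataset in dimension $d$ with $H\succ0$.

**Theorem 4.1 (Support at a prescribed error).** *There are absolute constants $c,C>0$ such that, for all $d\ge1$ and $0<\varepsilon\le1$,*

$$c\,d\min\Big\{\frac1\varepsilon,\ \Big(\frac d\varepsilon\Big)^{1/3},\ d\Big\}\le\sigma_d(\varepsilon)\le C\,d\min\Big\{\frac1\varepsilon,\ d\Big\}. \tag{9}$$

*In particular, $\sigma_d(\varepsilon)=\Theta(d/\varepsilon)$ for $\varepsilon\ge d^{-1/2}$, and $\sigma_d(\varepsilon)=\Theta(d^2)$ for $\varepsilon\le d^{-2}$. Fixed weights achieve the upper bound.*

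The lower bound uses a bipartite graph of points and lines, with one row for each edge and each vertex. Along the path, the points take turns as the source of a potential. Every selected fit obeys a maximum principle at the lines, whatever its weights. If an edge at the current source is missing, either its line has too low a potential or another point on that line has too high a potential. A bound on common neighbors prevents one point from accounting for many missing edges. The proof is in Appendix B.

## 5 Limitations

The bounds in (9) do not match for $d^{-2}\ll\varepsilon\ll d^{-1/2}$, and their lower bound uses widely separated feature scales. The exact examples allow any covariance, but we do not bound how small their violations can be. We prove the value $D-1$ for particular datasets and only $d(d+1)/2$ on an open set. If selected weights must sum to one, our lower bound and the upper bound of [1] place the scalar worst case between $D-1$ and $D+1$. The gradient-flow value is either $D-1$ or $D$. We do not treat a mandatory intercept.

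## A Proofs for exact attainment

### A.1 Coordinates and prescribed residuals

Set $\alpha_0=0$ and $\alpha_{\kappa+1}=\alpha_\kappa+1$. Apply Gram–Schmidt to $q_1,\dots,q_{\kappa-1}$ to obtain $e_1,\dots,e_{\kappa-1}$, and put $E_k=\{e_k\}$ for $k<\kappa$. In their orthogonal complement, choose an orthonormal basis $E_\kappa$ whose sum is a positive multiple of the projection of $q_\kappa$. Let $V_k$ be the span of $E_1\cup\dots\cup E_k$. Thus $|E_\kappa|=d-\kappa+1$ and $V_\kappa=\mathbb R^d$.

The function $g_k(s)=e^\top g(s)$ and the number $c_k=e^\top q_k>0$ do not depend on the choice of $e\in E_k$. By (7), we can fix $s_0\in(0,1]$ such that

$$\tfrac12c_ks^{\alpha_k}\le g_k(s)\le2c_ks^{\alpha_k}\qquad(0<s\le s_0,\ 1\le k\le\kappa). \tag{10}$$

Call $P(s)=\sum_{j=0}^k\gamma_js^{\alpha_j}$ *monic of order $k$* if $\gamma_k=1$.

**Lemma A.1 (Prescribing a residual).** *Let $1\le k\le\kappa$, let $P$ be monic of order $k$, and let $e\in E_k$. There are rows $(r_t,z_t)\in\mathbb R\times V_k$ such that, as $t\downarrow0$,*

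$$(r_t,z_t)\to(0,e),\qquad t^{-\alpha_k}\big(r_t+z_t^\top g(ts)\big)\to c_kP(s)\quad\text{for each }s>0.$$

*If $P$ has no constant term, then $r_t=0$.*

*Proof.* The inner products of $e_1,\dots,e_{k-1},e$ with $q_1,\dots,q_k$ form a triangular matrix with positive diagonal. The span of the former vectors therefore contains vectors $\zeta_1,\dots,\zeta_k$ dual to $q_1,\dots,q_k$, and $\zeta_k=e/c_k$. Equation (7) gives $\zeta_j^\top g(s)=s^{\alpha_j}+o(s^{\alpha_k})$. Take

$$r_t=c_k\gamma_0t^{\alpha_k},\qquad z_t=c_k\sum_{j=1}^k\gamma_jt^{\alpha_k-\alpha_j}\zeta_j.$$

Substitution gives both limits. □

**Lemma A.2 (Alternating signs).** *Let $2\le k\le\kappa$, put $\chi_l=(-1)^{k-l}$, and let $J$ be $\{1,\dots,k\}$ or $\{2,\dots,k\}$. There are a monic $P$ of order $k$ without constant term and monic $\phi_i$ of order $k-1$, for $i\in J$, such that every $l\in J$ satisfies*

$$\chi_lP(l)>0,\qquad \chi_l\phi_i(l)<0\quad(i\ne l),\qquad \chi_l\sum_{i\in J}\phi_i(l)>0. \tag{11}$$

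*For the second choice of $J$, the $\phi_i$ also have no constant term.*

*Proof.* Descartes' rule says that a nonzero combination of $j$ distinct real powers has at most $j-1$ positive zeros, counted with multiplicity [9]. Given $j-1$ distinct positive points, some nonzero combination vanishes at them. By the rule, its leading coefficient is nonzero, these zeros are simple, and it has no other positive zeros.

Choose a monic $P$ from the powers $\alpha_1,\dots,\alpha_k$ with zeros $3/2,5/2,\dots,k-1/2$. It has sign $\chi_l$ at $l$.

For $i\in J$, choose a monic $\ell_i$ of order $k-1$ with zero set $J\setminus\{i\}$. Use the powers $\alpha_0,\dots,\alpha_{k-1}$ for the first choice of $J$, and omit $\alpha_0$ for the second. Then $\chi_i\ell_i(i)>0$. Set

$$\phi_i=2\ell_i-\frac1{|J|}\sum_{j\in J}\ell_j.$$

These functions are monic. They satisfy $\phi_i(l)=-\ell_l(l)/|J|$ for $i\ne l$, and $\sum_i\phi_i(l)=\ell_l(l)$. □

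### A.2 The inductive construction

*Proof of Theorem 3.2 for $\kappa\ge2$.* At step $k$ we use $J=\{1,\dots,k\}$ for the first system and $J=\{2,\dots,k\}$ for the system with zero offsets. We prove that, for every $C>0$ and $\tau\in(0,s_0]$, there is a system in $V_k$ with the following properties.

**(a)** Every row has a certificate $(s,v)$ with $s<\tau$ and

$$v^\top g(s)>C\|v\|s^{\alpha_{k+1}}. \tag{12}$$

**(b)** If $k<\kappa$, some unit vector $h\in V_k$ has $h^\top e_k>1/2$ and $h^\top g(\tau)<2g_k(\tau)$, and every row satisfies $u^\top h=0$ or $\rho(\tau)u^\top h>0$.

For $k=1$, take the single row $(0,e_1)$ with weight one and put $v=h=e_1$. Inequality (12) holds for small $s$, because $\alpha_2>\alpha_1$.

Now let $2\le k\le\kappa$ and $n=|E_k|$. This step will add $n(|J|+1)$ rows. Using (10), choose $\tau'\in(0,\tau)$ so small that

$$\beta:=\frac{16g_{k-1}(\tau')}{g_k(\tau')}\ge4,\qquad g_k(\tau')>4C(\tau')^{\alpha_{k+1}}.$$

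Apply the induction hypothesis in $V_{k-1}$ with $\tau'$ and

$$C'=4\beta nc_k+C(1+2\beta n).$$

Call the resulting rows *old*, and let $h$ be the vector supplied by (b).

**The limiting rows.** For each $e\in E_k$, add a *heavy* row $(0,e)$ of weight one. The old and heavy rows together form a system in $V_k$. For each $e\in E_k$, also consider $|J|$ *light* rows equal to $(0,e+\beta e_{k-1})$, for now without weight. All heavy and light residuals are positive on $(0,s_0]$.

Given an old certificate $(s,v)$, put

$$v'=v-2\beta\|v\|\sum_{e\in E_k}e.$$

Inner products with old features do not change. Every heavy or light feature has negative inner product with $v'$, so all new rows are strict. Moreover,

$$v'^\top g(s)>(C'-4\beta nc_k)\|v\|s^{\alpha_k}\ge C\|v'\|s^{\alpha_{k+1}}.$$

For the heavy row $e$, use the parameter $\tau'$ and the direction $v=e-(4/\beta)h$. Old rows satisfy (6) by (b), and the other heavy features are orthogonal to $v$. Each light feature has inner product at most $1-4h^\top e_{k-1}<0$ with $v$. Since $\|v\|\le2$,

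$$v^\top g(\tau')>g_k(\tau')-\frac8\beta g_{k-1}(\tau')=\frac12g_k(\tau')>C\|v\|(\tau')^{\alpha_{k+1}}.$$

Thus all old and heavy rows have certificates satisfying (12), and every light row is strict for each of them.

**Separating the light rows.** Take $P$ and $\phi_i$ from Lemma A.2. Choose $K>0$ so large that

$$\chi_l\Big(c_kP(l)-K\beta c_{k-1}\sum_{i\in J}\phi_i(l)\Big)<0\qquad(l\in J). \tag{13}$$

All choices made so far now remain fixed, and we let $t\downarrow0$.

Apply Lemma A.1 to $P$ and each $e\in E_k$, and orthonormalize the resulting vectors. The Gram–Schmidt coefficient matrix tends to the identity. We obtain orthonormal vectors $f_e\in V_k$, depending on $t$, with

$$f_e\to e,\qquad t^{-\alpha_k}f_e^\top g(ts)\to c_kP(s). \tag{14}$$

Let $\Pi=I-\sum_ef_ef_e^\top$ on $V_k$. Apply Lemma A.1 to $\phi_i$ and $e_{k-1}$ to obtain $(r_{i,t},z_{i,t})$. Replace light row $(e,i)$ by

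$$r_{e,i}=\beta r_{i,t},\qquad u_{e,i}=f_e+\beta\Pi z_{i,t},$$

and give it weight $p_t=Kt^{\alpha_k-\alpha_{k-1}}$. These rows tend to the limiting light rows, and their weights tend to zero. The inner product $u_{e,i}^\top f_{e'}$ is one for $e=e'$ and zero otherwise. By (14), the terms involving the $f_e$ contribute only $O(t^{\alpha_k})$ to the residuals at $ts$. Hence

$$t^{-\alpha_{k-1}}\rho_{e,i}(ts)\to\beta c_{k-1}\phi_i(s). \tag{15}$$

**Restoring the moments.** On $V_k$, put

$$G=I-p_t\sum_{e,i}u_{e,i}u_{e,i}^\top,\qquad \omega=\sqrt{1-p_t|J|}.$$

For small $t$, the matrix $G$ is positive definite. The vectors $G^{1/2}f_e/\omega$ are orthonormal and tend to $e$. Completing them by Gram–Schmidt gives an orthogonal map $Q\to I$ with $Qe=G^{1/2}f_e/\omega$ for all $e\in E_k$. The map $A=G^{1/2}Q$ then satisfies

$$A\to I,\qquad AA^\top=G,\qquad A^\top f_e=\omega e. \tag{16}$$

Set $\vartheta=-p_tA^{-1}\sum_{e,i}r_{e,i}u_{e,i}$, which tends to zero. Replace each old or heavy row $(r,u)$ by $(r+u^\top\vartheta,\ Au)$, keeping its weight. These rows now have covariance $G$ and offset cross moment $A\vartheta$. Together with the light rows, they satisfy (4) exactly. For the second choice of $J$, all offsets remain zero.

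**Checking the certificates.** In each certificate for an old or heavy row, replace $v$ by $A^{-\top}v$. Inner products with old and heavy features are preserved exactly, including those equal to zero. All remaining conditions, including (12), are strict inequalities at fixed parameters. They persist for small $t$.

For light row $(e,l)$, use the pair $(tl,\chi_lf_e)$. By (16) and the definition of the light features, only the heavy and light rows indexed by $e$ have nonzero inner product with $f_e$. The light rows $(e,i)$ with $i\ne l$ are strict by (11) and (15). Writing $\rho_e$ for the heavy residual, identity (5) gives

$$\omega\rho_e(tl)=f_e^\top g(tl)-p_t\sum_{i\in J}\rho_{e,i}(tl).$$

After multiplication by $\chi_lt^{-\alpha_k}$, the right side tends to the negative number in (13). The heavy row is therefore strict as well. Finally, for small $t$, we have $tl<\tau$ and

$$\chi_lf_e^\top g(tl)=\big(c_k|P(l)|+o(1)\big)t^{\alpha_k}>C(tl)^{\alpha_{k+1}}.$$

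This proves (a).

If $k<\kappa$, take $f_{e_k}$ as the new vector in (b). It tends to $e_k$, is orthogonal to every old feature, and has positive inner product with every new feature. The new residuals at $\tau$ have positive limits. Thus (b) holds for small $t$, completing the induction.

**Counting rows.** The first system has

$$1+\sum_{k=2}^{\kappa-1}(k+1)+(d-\kappa+1)(\kappa+1)=D-1$$

rows. The second has one fewer for each of the last $d-1$ coordinates, giving $D-d$. When $\kappa=d$, the last step has a single heavy row, and it is strict for every other certificate. □

### A.3 A path on one line

*Proof of Theorem 3.2 for $\kappa=1$.* The rows $(0,e)$, $e\in E_1$, with unit weights form a system of $d=D-d$ rows. Direction $e$ certifies row $e$ for every small $s$. This also settles $d=1$, where $D-1=1$.

For $d\ge2$, we need $2d-1$ rows. In this subsection, $e_1,\dots,e_d$ denotes the standard basis. Let $\eta=1/(3d)$ and $c>0$, and take the following rows, with $2\le j\le d$.

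| Feature $x$ | Weight | Offset $r$ | $r+\theta\,x^\top\mathbf 1$ |
|---|---|---|---|
| $e_1$ | $(d-1)\eta$ | $-c$ | $\theta-c$ |
| $e_j$ | $1$ | $-c\eta$ | $\theta-c\eta$ |
| $e_1+e_j$ | $\eta$ | $c$ | $2\theta+c$ |

Their offset cross moment is zero. Their covariance $G$ is positive definite, with

$$G\mathbf 1=\big(3(d-1)\eta,\ 1+2\eta,\dots,1+2\eta\big)^\top.$$

Choose an orthogonal $Q$ taking $G^{1/2}\mathbf 1$ to a positive multiple of $q_1$. The features $u=QG^{-1/2}x$ form a system with these offsets and weights. We have $g(s)=\theta(s)QG^{1/2}\mathbf 1$, where $\theta(s)$ is positive for small $s$ and tends to zero. The last column lists the residuals. For $v=QG^{1/2}z$,

$$u^\top v=x^\top z,\qquad v^\top g(s)=\theta(s)\,z^\top G\mathbf 1.$$

Choose $c$ so that both $\theta(s)>c$ and $0<\theta(s)<c\eta$ occur for parameters below $\tau$. In the first case all residuals are positive, and $z=e_j-e_1$ certifies row $e_j$. In the second case, the rows $e_1+e_j$ have positive residuals and the others have negative residuals. Then $z=e_j$ certifies row $e_1+e_j$, while $z=e_2+\dots+e_d-e_1$ certifies row $e_1$. Each of these directions has $z^\top G\mathbf 1>0$. □

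## B Proofs for approximate attainment

### B.1 A lower bound from bipartite graphs

**Lemma B.1 (Edges required by the path).** *Let a $k$-regular bipartite graph have $n$ points and $n$ lines, with $k\ge1$. Suppose any two points have at most $\gamma\ge1$ common neighbors. For every $d\ge2n$, there is a dataset in dimension $d$ with $H\succ0$ on which (8) requires $|S|>nk/2$ whenever $\varepsilon\le1/(1024\gamma k)$.*

*Proof.* We first take $d=2n$. Number the points $1,\dots,n$ and give each vertex one coefficient. For a large number $M$, define potentials

$$\psi_i=M^{-i}+M^{-2i}w_i\quad\text{at points},\qquad \psi_\ell=w_\ell\quad\text{at lines}.$$

Each edge $i\ell$ gives a row of weight one with residual $\psi_i-\psi_\ell$. Each vertex $v$ gives a row of weight $k$ with residual $\psi_v$. These residuals are affine in $w$, and the vertex rows ensure $H\succ0$. The loss is

$$L(\psi)=\sum_{i\sim\ell}(\psi_i-\psi_\ell)^2+k\|\psi\|^2.$$

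**The full fit.** Fix a point $j$. Put $\lambda_j=M^{1-4j}$ and $\psi=M^{-j}\varphi$. Then

$$M^{2j}F_{\lambda_j}=L(\varphi)+M^{1-4j}\sum_\ell\varphi_\ell^2+\sum_iM^{1+4(i-j)}(\varphi_i-M^{j-i})^2. \tag{17}$$

Let $\widehat\varphi$ minimize (17). Let $\varphi^*$ minimize $L$ subject to $\varphi_j=1$ and $\varphi_i=0$ for all points $i>j$. The indicator of $j$ is feasible, so $L(\varphi^*)\le2k$.

As $M\to\infty$, the penalty terms for lines and for points $i<j$ tend to zero uniformly on bounded sets. Test (17) at $\varphi^*$ with its point coordinates $i\ge j$ replaced by $M^{j-i}$. The minimum has limit superior at most $L(\varphi^*)$. Since $L\ge k\|\cdot\|^2$, the minimizers stay bounded. The remaining penalties force every limit point to satisfy the constraints defining $\varphi^*$. Strict convexity of $L$ now gives $\widehat\varphi\to\varphi^*$.

Taking absolute values cannot increase $L$, so $\varphi^*\ge0$. At every unconstrained vertex,

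$$\varphi_v^*=\frac1{2k}\sum_{u\sim v}\varphi_u^*.$$

Every line adjacent to $j$ therefore has potential at least $1/(2k)$. Let $\mu$ be the largest potential at a point other than $j$, taking $\mu=0$ if there is none. Every line has potential at most $1/(2k)+\mu/2$. If $\mu>0$, it is attained at an unconstrained point, so $\mu\le1/(4k)+\mu/4$. Hence $\mu\le1/(3k)$.

Put $\theta=5/(12k)$. Choose $M$ so large that, for every $j$, the minimum of (17) is at most $3k$ and

$$\widehat\varphi_\ell>\theta+\frac1{13k}\quad(\ell\sim j),\qquad \widehat\varphi_i<\theta-\frac1{13k}\quad(\text{points } i\ne j). \tag{18}$$

**The selected fit.** Suppose $|S|\le nk/2$. At some point $j$, at least $k/2$ edge rows are omitted. Take any $w\in\mathcal A_S$, represented by weights $a$ at $\lambda_j$, and let $\varphi$ be its rescaled potential. Its normal equation at a line $\ell$ is

$$\Big(\lambda_j+a_\ell+\sum_{i\sim\ell}a_{i\ell}\Big)\varphi_\ell=\sum_{i\sim\ell}a_{i\ell}\varphi_i.$$

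Thus $\varphi_\ell$ is a convex combination of zero and the potentials reached through retained edges. If $j\ell$ is omitted, either $\varphi_\ell\le\theta$ or some point $i\ne j$ adjacent to $\ell$ has $\varphi_i>\theta$. Charge the omitted edge to $\ell$ in the first case and to $i$ in the second.

By (18), $|\varphi_v-\widehat\varphi_v|>1/(13k)$ at every charged vertex. A line receives at most one charge and a point at most $\gamma$. There are therefore at least $k/(2\gamma)$ charged vertices. The quadratic part of (17) dominates $k\|\cdot\|^2$, so its excess at $\varphi$ is at least

$$k\cdot\frac k{2\gamma}\cdot\frac1{169k^2}=\frac1{338\gamma}.$$

The relative excess is at least $1/(1014\gamma k)>\varepsilon$, uniformly over $\mathcal A_S$. This contradicts (8).

For $d>2n$, give each additional coordinate one row with that coordinate vector as its feature and response zero. These rows add separate nonnegative terms with minimum zero, so the same bound holds. □

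### B.2 Choice of graph and the upper bound

*Proof of Theorem 4.1.* We use an additive version of the construction in [10]. Let $1\le\gamma\le k$ be powers of two with $k\ge2$, and let $T$ be an additive subgroup of $\mathbb F_k$ of order $\gamma$. Both sides of the graph are copies of $(\mathbb F_k/T)\times\mathbb F_k$. Join $(A,x)$ to $(B,y)$ when $xy\in A+B$.

Each side has $k^2/\gamma$ vertices. A choice of $y$ determines $B$, so the graph is $k$-regular. A common neighbor of distinct points $(A,x)$ and $(A',x')$ must satisfy $(x-x')y\in A-A'$. This has no solution when $x=x'$ and has $\gamma$ solutions otherwise.

Put $R=\min\{1/\varepsilon,(d/\varepsilon)^{1/3},d\}$. Suppose first that $R\ge2^{11}$. Let $k$ be the largest power of two at most $2^{-10}R$, and let $\gamma$ be the least power of two at least $\max\{1,2k^2/d\}$. Then

$$\gamma\le k,\qquad \frac{2k^2}{\gamma}\le d,\qquad \gamma k\le\max\Big\{k,\frac{4k^3}{d}\Big\}\le\frac1{1024\varepsilon}.$$

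Take as many disjoint copies of the graph as fit within $d$ vertices. Their union has $n\ge d/4$ points. Lemma B.1 gives

$$\sigma_d(\varepsilon)>\frac{dk}8\ge2^{-14}dR.$$

If $R<2^{11}$, use the $d$ rows $(e_i,1)$. Omitting row $i$ forces $w_i=0$, whereas the optimal objective tends to zero with $\lambda$. All $d$ rows are necessary, which proves the lower bound in this case too.

For the upper bound, Batson, Spielman, and Srivastava [7] show that, for $0<\eta\le1/2$, some nonnegative weighting of $O(d/\eta^2)$ rows preserves the second-moment matrix of the vectors $(x_i,y_i)$ within factors $1\pm\eta$ in the semidefinite order. Fix these weights, and put $w=w(\lambda)$ and $e=w_a(\lambda)-w$. The normal equations give

$$(H_a+\lambda I)e=\sum_i(a_i-p_i)\rho_i(w)x_i.$$

Taking the inner product with $e$ and applying the spectral bound yields

$$(1-\eta)\|e\|_{H+\lambda I}^2\le\eta\,\|e\|_{H}\sqrt{F_\lambda(w)}.$$

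The excess objective $\|e\|_{H+\lambda I}^2$ is thus at most $4\eta^2F_\lambda(w)$ for every $\lambda$. Choose $\eta=\sqrt\varepsilon/2$. Alternatively, conic Carathéodory matches $H$ and $b$ exactly on at most $d(d+3)/2$ rows. The smaller of these two supports proves (9). □
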